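# Solvability and Error Bounds for Infinite-Dimensional Second-Order Cone Complementarity Problems with Continuous Jointly Monotone Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Chen proved unique solvability and error bounds for the second-order cone complementarity problem in Hilbert space. They assumed that the data $F,G$ are Lipschitz continuous and jointly strongly monotone, that $F$ is strongly monotone, and that the constants satisfy an inequality. We improve this theorem in two directions. First, for continuous jointly strongly monotone data with $F$ monotone, its conclusions hold exactly when the problem is feasible. Second, for continuous data with $F$ strongly monotone, we assume only joint monotonicity and strict feasibility. At a solution where neither $F$ nor $G$ vanishes, we show that error bounds are decided by a monotone map of the plane. For almost every shift of the data along the axis of the cone, a solution with $G\ne0$ is unique and satisfies a global error bound with exponent $1/2$ in the Jordan-product merit function, in place of $1/4$.

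## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space of dimension at least two, and fix a unit vector $e$. Write $x=x_0e+x'$ with $x'\perp e$, and let $\mathbb K=\{x: x_0\ge\|x'\|\}$ be the second-order cone. A pair $(x,y)$ is *complementary* if $x,y\in\mathbb K$ and $\langle x,y\rangle=0$. Given $F,G:\mathcal H\to\mathcal H$, we study the problem
$$\text{find }\zeta\in\mathcal H\text{ such that }(F(\zeta),G(\zeta))\text{ is complementary.}\tag{1}$$

Following Luo and Tseng [9] and Chen [5], Sun and Chen [15] attached to (1) the merit functions
$$f_{LT}=\psi_0(\langle F,G\rangle)+\psi(F,G),\qquad \widehat f_{LT}=\tfrac12\|(F\bullet G)_+\|^2+\psi(F,G).$$
Here $x_+$ is the projection onto $\mathbb K$, and $x\bullet y=\langle x,y\rangle e+x_0y'+y_0x'$ is the Jordan product [6]. The function $\psi_0$ vanishes on $(-\infty,0]$ and increases strictly on $[0,\infty)$. The function $\psi$ vanishes on complementary pairs. We assume that, for some $\alpha>0$,
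$$\psi(x,y)\ge\alpha\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\tag{2}$$
as holds for all three choices of $\psi$ in [15, Lemma 4.2].

The main theorem of [15] (Propositions 4.1 and 4.2 there) gives a unique solution $\zeta^*$ and the global bounds
$$\|\zeta-\zeta^*\|^2\le C\big(\psi_0^{-1}(f_{LT}(\zeta))+f_{LT}(\zeta)^{1/2}\big),\qquad \|\zeta-\zeta^*\|^2\le C\,\widehat f_{LT}(\zeta)^{1/2},\tag{3}$$
where $\psi_0^{-1}(v)=\sup\{\tau:\psi_0(\tau)\le v\}$. It requires Lipschitz continuity of both maps, strong monotonicity of $F$, joint strong monotonicity, and an inequality among the constants.

Anh, Hai and Manh [2, Theorem 2.2] removed such an inequality for general variational inequalities, while keeping the Lipschitz and strong monotonicity assumptions. Uniqueness for linear problems in Hilbert space was studied in [11]. In finite dimensions there are nonmonotone uniqueness conditions [7], derivative tests for error bounds [16], and error bounds for polynomial data [13]. Our results concern nonlinear, jointly monotone data, and are as follows.

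* Let $F,G$ be continuous and jointly strongly monotone, with $F$ monotone. Then (1) has a unique solution satisfying (3) if and only if it is feasible. If $F$ is strongly monotone, feasibility follows from a sharp growth condition, which allows quadratic growth (Proposition 3.1). This contains the theorem of [15].
* Let $F,G$ be continuous and only jointly monotone, with $F$ strongly monotone. Consider the strictly feasible problems with data $(F+se,G+te)$. At a solution where both shifted maps are nonzero, the dependence of two scalars on $(s,t)$ determines the error bound exactly (Proposition 4.2). For almost every $(s,t)$, a solution with $G(\zeta^*)+te\ne0$ is unique, and the shifted problem satisfies
$$\|\zeta-\zeta^*\|\le C\,\widehat f_{LT}(\zeta)^{1/2}\quad\text{for all }\zeta\tag{4}$$
(Proposition 4.3). Near $\zeta^*$, this doubles the exponent in (3).
* For solutions with both maps nonzero, we also bound the dimension of the exceptional shifts sharply. When such a solution is unique, $F$ is the identity and $G$ is polynomial, we obtain a dimension-free exponent (Proposition 4.4).

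Several ideas are borrowed. The use of curvature of the constraint set goes back to Levitin and Polyak [8]; see Sturm [14] for cones. Almost-everywhere regularity of monotone maps of $\mathbb R^n$ is due to Mignot [12], and Lemma 4.2 uses Minty's parametrization as in [1]. Lemma 3.2(a) is an invariance-of-domain argument in the manner of Browder [4].

Throughout, $C$ and $c$ are positive constants independent of $\zeta$, which may change between lines. Hausdorff measure of dimension $\sigma$ is denoted by $H^\sigma$.

## 2. PRELIMINARIES

We collect here the facts about $\mathbb K$ and about monotone operators that the proofs use.

**Property 2.1.**

(a) We have $x=x_+-(-x)_+$, with orthogonal terms. If the ball of radius $\varepsilon$ about $z$ lies in $\mathbb K$, then $\langle x,z\rangle\ge\varepsilon\|x\|$ for $x\in\mathbb K$.

(b) If $(x,y)$ is complementary, then $x\bullet y=0$. If moreover $y\ne0$ lies on the boundary of $\mathbb K$, as happens when $x,y\neq0$, then $x=x_0(e+u)$ and $y=y_0(e-u)$ for a unit vector $u\perp e$.

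(c) For $x\in\mathbb K$ and a unit vector $u\perp e$, we have $\|x-x_0(e+u)\|^2\le2x_0\langle x,e-u\rangle$.

(d) $\|z\bullet w\|\ge(z_0-\|z'\|)\|w\|$.

*Proof.* Part (a) follows from self-duality, and (b) from the equality case of the Cauchy–Schwarz inequality. For (c), expand $\|x'-x_0u\|^2$ and use $\|x'\|\le x_0$. For (d), use $\langle z\bullet w,w\rangle=z_0\|w\|^2+2w_0\langle z',w'\rangle$. ∎

For $x=F(\zeta)$ and $y=G(\zeta)$, put $v=\|(-x)_+\|+\|(-y)_+\|$ and define the residuals
$$R=\max\{0,\langle x,y\rangle\}+v,\qquad \widehat R=\|(x\bullet y)_+\|+v,\qquad \phi=x-(x-y)_+.$$

**Property 2.2.**

(a) $R\le\psi_0^{-1}(f_{LT})+(2f_{LT}/\alpha)^{1/2}$ and $R\le\widehat R\le C\widehat f_{LT}^{\,1/2}$.

(b) The pair $(\hat x,\hat y)=(x-\phi,y-\phi)$ is complementary, and $\|\phi\|^2\le(1+\|x-y\|)R$.

(c) $\|x\bullet y\|\le2(1+\|x\|+\|y\|)\widehat R$.

*Proof.* Let $w=x\bullet y$. Part (a) follows from (2) and $\langle x,y\rangle=w_0\le\|w_+\|$.

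For (b), note that $\hat x=(x-y)_+$ and $\hat y=(y-x)_+$. Hence
$$\langle x,y\rangle=\|\phi\|^2+\langle y,\hat x\rangle+\langle x,\hat y\rangle\ge\|\phi\|^2-\|x-y\|v.$$

For (c), combine $w_0+\|w'\|\le\sqrt2\|w_+\|$ with $-w_0\le(\|x\|+\|y\|)v$. ∎

By (a), bounds in terms of $R$ apply to both merit functions, and bounds in terms of $\widehat R$ apply to $\widehat f_{LT}$.

**Property 2.3** (see [3, Chapters 20, 21, 23 and 25]).

(a) Every monotone operator has a maximal monotone extension. If it is single-valued and continuous on an open set, the extension agrees with it there.

(b) Let $M$ be maximal monotone. Then $(I+M)^{-1}$ is everywhere defined and nonexpansive, so the graph of $M$ is homeomorphic to the whole space. The graph is sequentially closed in the weak×strong topology.

(c) If $M$ is maximal monotone, the interior of its domain is convex. On that interior, $M$ is locally bounded and has closed convex values.

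(d) The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

**Definition 2.1.**

(a) $F$ and $G$ are *$\rho$-jointly strongly monotone*, with $\rho>0$, if
$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\quad\text{for all }\zeta,\xi.\tag{5}$$
They are *jointly monotone* if (5) holds with $\rho=0$.

(b) Problem (1) is *feasible* if $F(\zeta),G(\zeta)\in\mathbb K$ for some $\zeta$. It is *strictly feasible* if $F(\zeta),G(\zeta)\in\operatorname{int}\mathbb K$ for some $\zeta$.

(c) Let $0<\beta\le1$. A set-valued map $\Theta$, with nonempty values near $q$, is *$\beta$-calm at $q$* if there is $L$ such that $|\tilde\theta-\theta|\le L|\tilde q-q|^\beta$ for all $\tilde q$ near $q$, all $\theta\in\Theta(q)$ and all $\tilde\theta\in\Theta(\tilde q)$.

## 3. SOLUTION EXISTENCE WITHOUT LIPSCHITZ CONTINUITY

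This section keeps joint strong monotonicity and weakens the other hypotheses of [15]. Two lemmas are needed. The first is a standard coercivity argument.

**Lemma 3.1.** *Let $M$ be single-valued and maximal monotone with open domain $U$, and let $\bar x\in U\cap\mathbb K$. Suppose that $\langle Mx,x-\bar x\rangle\to\infty$ as $\|x\|\to\infty$ in $U\cap\mathbb K$. Then $(x,Mx)$ is complementary for some $x$.*

*Proof.* The normal cone of $\mathbb K$ at $x\in\mathbb K$ is $N(x)=-(\mathbb K\cap x^\perp)$, and $M+N$ is maximal monotone. So for $0<\varepsilon\le1$ there is a complementary pair $(x_\varepsilon,z_\varepsilon)$ with $z_\varepsilon=Mx_\varepsilon+\varepsilon x_\varepsilon$. Then
$$\langle Mx_\varepsilon,x_\varepsilon-\bar x\rangle=-\langle z_\varepsilon,\bar x\rangle-\varepsilon\langle x_\varepsilon,x_\varepsilon-\bar x\rangle\le\|\bar x\|^2/4.$$
Thus $x_\varepsilon$ is bounded. By Property 2.3(b), any weak cluster point as $\varepsilon\to0$ is a zero of $M+N$. ∎

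**Lemma 3.2.** *Let $F,G$ be continuous and $\rho$-jointly strongly monotone.*

(a) *If $F$ is monotone, then $F$ is an open mapping.*

(b) *If $F$ is an open mapping, then $U=F(\mathcal H)$ is convex and $M=G\circ F^{-1}$ is maximal monotone.*

*Proof.* (a) Fix $\xi$. Let $B$ be any closed ball about $\xi$, of radius $r$, on which $\|G-G(\xi)\|\le1$. By (5),
$$2\|F(\zeta)-F(\tilde\zeta)\|\ge\rho\|\zeta-\tilde\zeta\|^2\quad\text{for }\zeta,\tilde\zeta\in B.\tag{6}$$
Let $\|a-F(\xi)\|<\rho r^2/2$. Since $F$ is maximal monotone, for each $\lambda>0$ there is $\zeta_\lambda$ with $F(\zeta_\lambda)+\lambda(\zeta_\lambda-\xi)=a$.

Monotonicity shows that $\|F(\zeta_\lambda)-F(\xi)\|$ and $\lambda\|\zeta_\lambda-\xi\|$ are both at most $\|a-F(\xi)\|$. It also gives $\lambda\|\zeta_\lambda-\zeta_\mu\|\le|\lambda-\mu|\,\|\zeta_\mu-\xi\|$. Hence $\zeta_\lambda$ is continuous in $\lambda$ and tends to $\xi$ as $\lambda\to\infty$. By (6), it never meets the boundary of $B$, so it stays in $B$.

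As $\lambda\to0$, we get $F(\zeta_\lambda)\to a$, and (6) shows that $\zeta_\lambda$ converges. Therefore $a\in F(B)$.

(b) By (5), $F$ is injective. So $M$ is continuous and monotone on the open set $U$. Let $\widetilde M$ be a maximal monotone extension. By Property 2.3(a), the graph of $M$ is relatively open in the graph of $\widetilde M$. It is also closed: if $(F(\zeta_j),G(\zeta_j))$ converges, then $\zeta_j$ converges by (5). The graph of $\widetilde M$ is connected, so $M=\widetilde M$. Property 2.3(c) gives the convexity of $U$. ∎

**Proposition 3.1.** *Let $F,G$ be continuous and $\rho$-jointly strongly monotone. Suppose that $F$ is monotone or, more generally, an open mapping.*

(a) *Problem (1) is solvable if and only if it is feasible. In that case the solution $\zeta^*$ is unique, and*
$$\rho\|\zeta-\zeta^*\|^2\le\max\{1,\|F(\zeta^*)\|,\|G(\zeta^*)\|\}\,R(\zeta)\quad\text{for all }\zeta.\tag{7}$$
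*In particular, (3) holds.*

(b) *Problem (1) is solvable if $F(\mathcal H)$ meets $\mathbb K$ and $\|F(\zeta)\|\le\Lambda(\|\zeta\|)$ for a positive nondecreasing function $\Lambda$ with*
$$\int_1^\infty\frac{r\,dr}{\Lambda(r)}=\infty.\tag{8}$$

*Proof.* Take $M$ and $U$ from Lemma 3.2. Let $\bar x=F(\bar\zeta)\in\mathbb K$ and $\bar y=G(\bar\zeta)$. For $x\in U\setminus\{\bar x\}$, put $\ell=\|x-\bar x\|$ and $w=(x-\bar x)/\ell$. For $0\le\tau\le\ell$, set
$$\zeta(\tau)=F^{-1}(\bar x+\tau w),\qquad m(\tau)=\langle M(\bar x+\tau w),w\rangle.$$
Then $\zeta(\cdot)$ is continuous, $\langle Mx,x-\bar x\rangle=\ell\, m(\ell)$, and (5) gives
$$m(\tau)-m(\sigma)\ge\frac{\rho\|\zeta(\tau)-\zeta(\sigma)\|^2}{\tau-\sigma}\qquad(\sigma<\tau).\tag{9}$$

(a) Let $\bar\zeta$ be feasible. Choose $\delta>0$ so that $\|\zeta-\bar\zeta\|<\delta$ implies $\|F(\zeta)-\bar x\|<1$. For $\ell\ge1$, (9) gives $m(\ell)\ge m(1)\ge m(0)+\rho\delta^2$. Hence, for $x\in U\cap\mathbb K$,
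$$\langle Mx,x-\bar x\rangle\ge\rho\delta^2\ell-\langle\bar x,\bar y\rangle,$$
and Lemma 3.1 yields a solution $\zeta^*$. Conversely, a solution is feasible.

The error bound follows as in [5]. With $x^*=F(\zeta^*)$ and $y^*=G(\zeta^*)$,
$$\rho\|\zeta-\zeta^*\|^2\le\langle F(\zeta),G(\zeta)\rangle-\langle F(\zeta),y^*\rangle-\langle x^*,G(\zeta)\rangle.$$
Property 2.1(a) now gives (7), and (7) gives uniqueness.

(b) Put $b_j=\|\bar x\|+\Lambda(\|\bar\zeta\|+2^j)$. By (8), $\sum_j4^j/b_j=\infty$.

Suppose that $\ell>b_J$. Then $\|\zeta(\ell)-\bar\zeta\|>2^J$. For $0\le j\le J$, let $\tau_j$ be the first $\tau$ with $\|\zeta(\tau)-\bar\zeta\|=2^j$. We have $\tau_j\le b_j$, so (9) yields
$$m(\ell)\ge-\|\bar y\|+\rho\sum_{j=1}^J4^{j-1}/b_j.$$
Thus $m(\ell)\to\infty$ uniformly as $\ell\to\infty$, and Lemma 3.1 applies. ∎

A continuous strongly monotone $F$ is onto, and a Lipschitz $F$ satisfies (8). So Proposition 3.1 contains the theorem of [15]. Condition (8) even allows growth of order $r^2\log r$, and the roles of $F$ and $G$ may be exchanged. The next example shows that (8) is optimal and that some assumption on $F$ is needed.

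**Example 3.1.** (a) Let $\Lambda(r)\ge r$ be nondecreasing, and suppose that (8) fails. Put $a_i=\Lambda(2^i)$ and $d_j=\inf_{i\ge j}2^{j-i}a_i$ for $j\ge0$. Then
$$d_j\ge2^j,\qquad\sum_{i\le j}d_i\le2a_j,\qquad\sum_j\frac{4^j}{d_j}\le2\sum_i\frac{4^i}{a_i}<\infty.$$
Let $f$ be continuous, with $f(\tau)=\tau$ for $\tau\le1$ and with slope $d_j/2^j$ on $[2^j,2^{j+1}]$. Let $g(\tau)=-\int_\tau^\infty d\sigma/\dot f(\sigma)$, which is finite and negative. Define
$$F(\zeta)=f(\zeta_0)e+\zeta',\qquad G(\zeta)=g(\zeta_0)e+\zeta'.$$
Then $F$ is strongly monotone and $\|F(\zeta)\|\le4\Lambda(\|\zeta\|)$. The Cauchy–Schwarz inequality gives (5) with $\rho=1$. But $G$ never takes a value in $\mathbb K$.

(b) We adapt [2, Remark 2.1]. Let $\mathcal H$ be infinite-dimensional, let $u\perp e$ be a unit vector, and let $V$ be a linear isometry of $\mathcal H$ onto $u^\perp$. Take $F(\zeta)=G(\zeta)=V\zeta+u$. Then (5) holds with $\rho=1$ and the problem is feasible. It has no solution, because $F$ has no zero.

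## 4. ERROR BOUNDS WITHOUT JOINT STRONG MONOTONICITY

We now drop joint strong monotonicity. The standing assumption of this section is:

**(A)** $F$ and $G$ are continuous and jointly monotone, and $F$ is a bijection of $\mathcal H$ with Lipschitz inverse.

The condition on $F$ holds whenever $F$ is continuous and strongly monotone. Under (A), the map $M=G\circ F^{-1}$ is maximal monotone with domain $\mathcal H$.

For $p=(s,t)\in\mathbb R^2$, let $P(p)$ be problem (1) with data $(F+se,G+te)$. If $\zeta$ solves $P(p)$, we call $(F(\zeta)+se,G(\zeta)+te)$ a *solution pair*. Let $\Omega$ be the nonempty open set of those $p$ for which $P(p)$ is strictly feasible. Define
$$X(p)=\{x_0\},\qquad\Phi(p)=\{(y_0,x_0)\},$$
where $(x,y)$ ranges over the solution pairs of $P(p)$. Since (A) is invariant under shifts, statements proved at $p=0$ hold at every $p\in\Omega$.

**Lemma 4.1.** *Assume (A).*

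(a) *$P(p)$ is solvable for every $p\in\Omega$. The maps $p\mapsto\frac12(t,s)-\Phi(p)$ and $t\mapsto-X(s,t)$ are monotone.*

(b) *If $0\in\Omega$, then $\|F(\zeta)\|+\|G(\zeta)\|\le C(1+R(\zeta))$ for all $\zeta$.*

(c) *If $0\in\Omega$, there is $\varepsilon_0\in(0,1]$ such that the complementary pairs $(x,y)$ satisfying $y+b=M(x+a)$ for some $\|a\|,\|b\|\le\varepsilon_0$ form a bounded set.*

*Proof.* Suppose that $0\in\Omega$. Choose $\bar y=M\bar x$ and $\varepsilon_0$ so that the balls of radius $2\varepsilon_0$ about $\bar x$ and $\bar y$ lie in $\mathbb K$.

(a) For $x\in\mathbb K$, we have $\langle Mx,x-\bar x\rangle\ge2\varepsilon_0\|x\|-\langle\bar x,\bar y\rangle$, so Lemma 3.1 applies. Next, let $\Delta$ denote differences between solution pairs of two shifted problems. Since $\langle\Delta x,\Delta y\rangle\le0$,
$$0\le\langle\Delta x-\Delta s\,e,\Delta y-\Delta t\,e\rangle\le\Delta s\,\Delta t-\Delta s\,\Delta y_0-\Delta t\,\Delta x_0.$$
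This gives both monotonicity statements.

(b) For $y=Mx$, monotonicity gives $\langle x,\bar y\rangle+\langle\bar x,y\rangle\le\langle x,y\rangle+\langle\bar x,\bar y\rangle$. Now apply Property 2.1(a).

(c) In the same way,
$$\varepsilon_0(\|x\|+\|y\|)\le\langle x,\bar y-b\rangle+\langle\bar x-a,y\rangle\le\langle\bar x-a,\bar y-b\rangle.\qquad∎$$

**Lemma 4.2.** *Let $\Theta$ be monotone with nonempty values on an open set $O\subset\mathbb R^n$, and let $0<\beta\le1$. Then $\Theta$ is $\beta$-calm at $H^{n-1+\beta}$-almost every point of $O$.*

*Proof.* We may assume that $\Theta$ is maximal. Let $J=(I+\Theta)^{-1}$, and let $\mu(E)$ be the Lebesgue measure of $J^{-1}(E)$. By local boundedness, $\mu$ is finite on compact subsets of $O$.

Let the closed ball $B(q,2r)$ lie in $O$, and put $W=J^{-1}(B(q,r))=(I+\Theta)(B(q,r))$. This set is connected, since $I+\Theta$ is upper semicontinuous on $O$ with nonempty convex values. By Fubini's theorem, its $r$-neighborhood has volume at least $c\,r^{n-1}\operatorname{diam}W$. As $J$ is nonexpansive, that neighborhood lies in $J^{-1}(B(q,2r))$. Therefore
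$$\operatorname{diam}\Theta(B(q,r))\le2r+C\,r^{1-n}\mu(B(q,2r)).$$
So $\Theta$ is $\beta$-calm at $q$ unless $\limsup_{r\to0}\mu(B(q,r))/r^{n-1+\beta}=\infty$. For a locally finite measure, such points form an $H^{n-1+\beta}$-null set [10, Theorem 6.9]. ∎

The first error bound needs information about only one scalar function.

**Proposition 4.1.** *Assume (A) and $0\in\Omega$. Let $\zeta^*$ solve (1) with $G(\zeta^*)\ne0$. If $t\mapsto X(0,t)$ is $\beta$-calm at $0$, then $\zeta^*$ is the only solution, and*
$$\|\zeta-\zeta^*\|\le C\big(R(\zeta)^{\beta/(1+\beta)}+R(\zeta)\big)\quad\text{for all }\zeta.\tag{10}$$

*Proof.* Write $(x,y)$ and $(x^*,y^*)$ for the values of $(F,G)$ at $\zeta$ and $\zeta^*$. By (A), it suffices to estimate $\|x-x^*\|$.

If $y^*\in\operatorname{int}\mathbb K$, then $x^*=0$, and monotonicity gives $\langle x,y^*\rangle\le\langle x,y\rangle$. By Property 2.1(a), and without using calmness,
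$$\|x-x^*\|\le CR.\tag{11}$$

Otherwise $x^*=x_0^*(e+u)$ and $y^*=y_0^*(e-u)$ with $y_0^*>0$. By Lemma 4.1(b), we may assume that $R\le1$, and then $x$ and $y$ are bounded. Fix a small $\delta_0>0$. For $|t|\le\delta_0$, the solution pairs $(x_t,y_t)$ of $P(0,t)$ exist and are bounded. Expanding $\langle x-x_t,y-y_t+te\rangle\ge0$ gives
$$\langle x_+,y_t\rangle-t\langle x-x_t,e\rangle\le CR.\tag{12}$$

Take $t=0$ and the pair $(x^*,y^*)$. Then $\langle x_+,e-u\rangle\le CR$, and Property 2.1(c) gives
$$\|x-x^*\|\le\sqrt2\,|x_0-x_0^*|+CR^{1/2}.$$
Next take $t=\pm\delta$ in (12), with $0<\delta\le\delta_0$. Calmness gives
$$|x_0-x_0^*|\le CR/\delta+L\delta^\beta.$$
Choose $\delta=\delta_0R^{1/(1+\beta)}$, or let $\delta\to0$ if $R=0$. This proves (10), and uniqueness follows. ∎

With two scalar shifts, we obtain a necessary and sufficient condition.

**Proposition 4.2.** *Assume (A) and $0\in\Omega$. Let $(x^*,y^*)$ be a solution pair of (1) with $x^*\ne0$ and $y^*\ne0$. Put $D(\zeta)=\|F(\zeta)-x^*\|+\|G(\zeta)-y^*\|$. For $0<\beta\le1$, the following are equivalent.*

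(a) *$\Phi$ is $\beta$-calm at $0$.*

(b) *There are $C,\varepsilon>0$ such that $D(\zeta)\le C\|\phi(\zeta)\|^\beta$ whenever $\|\phi(\zeta)\|\le\varepsilon$.*

(c) *There is $C$ such that $D(\zeta)\le C(\widehat R(\zeta)^\beta+\widehat R(\zeta))$ for all $\zeta$.*

*Proof.* (a)⇒(b). We begin with an estimate for any complementary pair $(\hat x,\hat y)$ satisfying $\hat y+b=M(\hat x+a)$, where $\|a\|,\|b\|\le\delta\le\varepsilon_0$. Put
$$E=\|\hat x-x^*\|+\|\hat y-y^*\|,\quad z=(\hat y_0-y_0^*,\ \hat x_0-x_0^*),\quad\gamma=\langle\hat x,y^*\rangle+\langle x^*,\hat y\rangle.$$
Monotonicity gives $\gamma\le\delta E+\delta^2$. Lemma 4.1(c) and Property 2.1(c), applied with $u$ and with $-u$, give $E\le2|z|+C\gamma^{1/2}$. Hence, for a constant $C_1\ge1$,
$$E\le C_1(|z|+\delta).\tag{13}$$

Now fix $\zeta$ with $r=\|\phi\|$ small. Let $E$ and $z$ refer to the pair $(\hat x,\hat y)=(F(\zeta)-\phi,G(\zeta)-\phi)$. By (13), $E\le C_1(|z|+r)$. Since $D\le E+2r$, it suffices to prove $|z|\le Cr^\beta$. We may assume $z\ne0$.

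Let $\delta>2C_1r$ be small, put $p=(s,t)=-\delta z/|z|$, and choose a solution pair $(x_p,y_p)$ of $P(p)$. By (a) and (13), $\|x_p-x^*\|+\|y_p-y^*\|\le C\delta^\beta$. Since $\langle\hat x-x_p,\hat y-y_p\rangle\le0$, monotonicity yields
$$\begin{aligned}0&\le\langle\hat x-x_p+\phi+se,\ \hat y-y_p+\phi+te\rangle\\&\le r(E+C\delta^\beta)+s\langle\hat y-y_p,e\rangle+t\langle\hat x-x_p,e\rangle+(r+\delta)^2\\&\le C_1r|z|-\delta|z|+C\delta^{1+\beta}.\end{aligned}$$
Thus $|z|\le C\delta^\beta$. Letting $\delta\downarrow2C_1r$ proves (b).

(b)⇒(c). By Lemma 4.1(b), it suffices to treat small $\widehat R$. Then $x=F(\zeta)$ and $y=G(\zeta)$ are bounded, and $\phi$ is small by Property 2.2(b). By (b), $x+y-\phi$ is close to $x^*+y^*$, which is an interior point of $\mathbb K$. From $(x-\phi)\bullet(y-\phi)=0$ we get
$$x\bullet y=(x+y-\phi)\bullet\phi.$$
Properties 2.1(d) and 2.2(c) give $\|\phi\|\le C\widehat R$, and (c) follows.

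(c)⇒(a). Let $\zeta$ solve $P(p)$ for small $p$, with solution pair $(x,y)$. Then $F(\zeta)\bullet G(\zeta)=ste-tx-sy$. By Lemma 4.1(c), $\widehat R(\zeta)\le C|p|$. Hence $D(\zeta)\le C|p|^\beta$, which gives (a). ∎

We can now show that these conditions hold automatically for most shifts. Let $\Omega_0$ be the set of $p\in\Omega$ for which $P(p)$ has a solution pair with $y\ne0$. Let $\Omega_1$ be the set of $p\in\Omega$ for which it has one with $x\ne0$ and $y\ne0$. Note that $\Omega_0=\Omega$ if no value of $G$ is a multiple of $e$. In the next result, residuals and merit functions are those of $P(p)$, and constants depend on $p$.

**Proposition 4.3.** *Assume (A), and let $0<\beta\le1$.*

(a) *For every $s$, and for $H^\beta$-almost every $t$ with $(s,t)\in\Omega_0$, the problem $P(s,t)$ has a unique solution and (10) holds.*

(b) *For $H^{1+\beta}$-almost every $p\in\Omega_1$, the problem $P(p)$ has a unique solution $\zeta^*$, and $\|\zeta-\zeta^*\|\le C(\widehat R(\zeta)^\beta+\widehat R(\zeta))$ for all $\zeta$.*

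(c) *For Lebesgue-almost every $p\in\Omega_0$, the problem $P(p)$ has a unique solution and (4) holds. If also $\|G(\zeta)-G(\xi)\|\ge c\|\zeta-\xi\|$ for all $\zeta,\xi$, the same is true for almost every $p\in\Omega$.*

*Proof.* Combine Lemma 4.1(a) with Lemma 4.2. For $n=1$, Proposition 4.1 gives (a). For $n=2$, Proposition 4.2 gives (b).

For (c), choose a solution pair $(x^*,y^*)$, with $y^*\ne0$ if $p\in\Omega_0$. If both vectors are nonzero, use (b) with $\beta=1$. If $y^*\in\operatorname{int}\mathbb K$, use (11). If $x^*=0$ and $y^*$ is on the boundary of $\mathbb K$, then
$$t=\|M(-se)'\|-M(-se)_0.$$
These $p$ lie on the graph of a continuous function, which is a null set.

The remaining case is $y^*=0$. Under the additional assumption on $G$, it is handled by the last two arguments with $F$ and $G$ exchanged. ∎

For polynomial data, uniqueness replaces the exclusion of a null set.

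**Proposition 4.4.** *Let $F$ be the identity, and let $G$ be a continuous monotone polynomial map of degree at most $d$, where $d\ge1$. Suppose that (1) is strictly feasible and has a unique solution $x^*$, with $x^*\ne0$ and $y^*=G(x^*)\ne0$. Then the statements of Proposition 4.2 hold with $\beta=1/d$.*

*Proof.* Let $\|\phi(\zeta)\|\le\varepsilon_0$, and put $h=\zeta-x^*$ and $k=G(\zeta)-y^*$. By Lemma 4.1(c), $h$ is bounded. Since $G$ is Lipschitz on bounded sets, $\|k\|+\|\phi\|\le C\|h\|$. With $\gamma$ as in the proof of Proposition 4.2, for the pair $(\zeta-\phi,G(\zeta)-\phi)$,
$$\langle h,k\rangle+\gamma=\langle\phi,h+k\rangle-\|\phi\|^2.$$
Property 2.1(c) therefore gives
$$Q:=\langle h,k\rangle+\operatorname{dist}(h,\mathbb Rx^*)^2+\operatorname{dist}(k,\mathbb Ry^*)^2\le C\|\phi\|\,\|h\|.$$
It suffices to show that $Q\ge c\|h\|^{d+1}$ for $h\neq0$. Put $w=h/\|h\|$ and $n=x^*/\|x^*\|$. The second term of $Q$ settles this unless $w$ lies in a fixed small neighborhood of $\pm n$. For such $w$, consider
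$$a_w(\tau)=\langle G(x^*+\tau w)-y^*,w\rangle.$$
This is a nondecreasing polynomial of degree at most $d$, and $a_w(0)=0$.

*Case 1: $a_n\not\equiv0$.* Then $a_{\pm n}(1)>0$, so $a_w(1)\ge c$ for $w$ near $\pm n$. By equivalence of norms, every polynomial $q$ of degree at most $d$ satisfies $|q(1)|\le C\tau^{-d}\max_{[0,\tau]}|q|$ for $0<\tau\le1$. Hence $a_w(\tau)\ge c\min\{1,\tau^d\}$ for $\tau>0$. As $h$ is bounded, $\langle h,k\rangle=\|h\|\,a_w(\|h\|)\ge c\|h\|^{d+1}$.

*Case 2: $a_n\equiv0$.* Then $G(x^*+\tau n)\perp n$ for all $\tau$. For any $\xi$, monotonicity gives
$$\langle G(x^*+\tau n),\xi\rangle\le\langle G(x^*+\xi),\xi-\tau n\rangle.$$
Using $\xi$ and $-\xi$, we see that the polynomial on the left lies between two affine functions of $\tau$. Hence $G(x^*+\tau n)=y^*+\tau b$ for some vector $b$.

If $b\in\mathbb Ry^*$, then $x^*+\tau n$ solves (1) for small $\tau$, contrary to uniqueness. So $b\notin\mathbb Ry^*$. By Lipschitz continuity, $k/\|h\|$ is close to $\pm b$ when $w$ is close to $\pm n$. Thus $\operatorname{dist}(k,\mathbb Ry^*)\ge c\|h\|$. ∎

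We finish with examples that mark the limits of these results.

**Example 4.1.** Let $u\perp e$ be a unit vector, and let $g:\mathbb R\to\mathbb R$ be continuous, nondecreasing and unbounded above. Take $F(\zeta)=\zeta$ and $G(\zeta)=g(\zeta_0)e-u$. Then (A) holds and $\Omega=\mathbb R^2$. Whenever $g(\tau)=1-t$ and $\tau+s>0$, the problem $P(s,t)$ has the solution pair $((\tau+s)(e+u),\,e-u)$.

(a) If $g=1$ on $[1,2]$, then (1) has a segment of solutions. So joint monotonicity and strict feasibility alone do not give uniqueness, contrary to a remark in the concluding section of [15]. Some shifts must be excluded.

(b) If $g(\tau)=1+(\tau-1)^d$ with $d$ odd, then (1) has the unique solution $e+u$, and $1-t^{1/d}\in X(0,t)$ for small $t$. So the exponent in Proposition 4.4 is optimal for odd $d$.

(c) Let $E_j\subset[0,1]$ be self-similar Cantor sets whose dimensions $\beta_j<\beta$ tend to $\beta$, and let $c_j$ be their Cantor functions. Define $g$ by $g^{-1}(\tau)=\tau+\sum_j2^{-j}c_j(\tau)$, so that $G$ is Lipschitz. For $\tau\in E_j$ and small $r$, we have $c_j(\tau+r)-c_j(\tau-r)\ge cr^{\beta_j}$. Hence $\Phi$ is not $\beta$-calm at $(s,t)$ when $s>0$ and $1-t\in\bigcup_jE_j$. By Proposition 4.2, the bound in Proposition 4.3(b) fails on a set of Hausdorff dimension exactly $1+\beta$.

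**Example 4.2.** Let $\mathcal H$ be infinite-dimensional and separable, and let $T$ be compact, positive and injective on $e^\perp$. Take $F(\zeta)=\zeta$ and $G(\zeta)=\zeta_0e+T\zeta'$. For $s>t$, the unique solution of $P(s,t)$ is $-te$, and it has $y^*=0$.

Let $(u_j)$ be orthonormal in $e^\perp$. The points $-te+(s-t)u_j$ stay at a fixed distance from the solution, while $\widehat R\to0$ along them. So $\Omega_0$ cannot be replaced by $\Omega$ under (A) alone.

## 5. CONCLUSIONS

For continuous jointly strongly monotone data with $F$ monotone, feasibility is exactly what the theorem of Sun and Chen requires. When $F$ is strongly monotone, (8) is the sharp growth condition that guarantees feasibility.

Under (A) and strict feasibility, the curvature of $\mathbb K$ replaces joint strong monotonicity in all but two directions at a solution where $F$ and $G$ are nonzero. Those two directions are governed by a planar monotone map. This gives an exact criterion for error bounds, and it gives uniqueness and (4) for almost every axial shift with $y^*\ne0$.

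We have not shown that the exponent in Proposition 4.3(a) is optimal for $\beta<1$. It also remains open whether the planar reduction extends to nonmonotone data.

## REFERENCES

1. G. Alberti and L. Ambrosio (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230:259–316.
2. P. K. Anh, T. N. Hai, and N. V. Manh. Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces. arXiv:2412.19054.
3. H. H. Bauschke and P. L. Combettes (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.
4. F. E. Browder (1976). *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*. American Mathematical Society.
5. J.-S. Chen (2006). Two classes of merit functions for the second-order cone complementarity problem. *Math. Methods Oper. Res.* 64:495–519.
6. Y. Chiang, S. Pan, and J.-S. Chen (2011). A merit function method for infinite-dimensional SOCCPs. *J. Math. Anal. Appl.* 383:159–178.
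7. C. B. Chua, H. Lin, and P. Yi (2009). Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University.
8. E. S. Levitin and B. T. Polyak (1966). Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6(5):1–50.
9. Z.-Q. Luo and P. Tseng (1997). A new class of merit functions for the nonlinear complementarity problem. In *Complementarity and Variational Problems: State of the Art*. SIAM.
10. P. Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
11. X.-H. Miao and Z.-H. Huang (2011). GUS-property for Lorentz cone linear complementarity problems on Hilbert spaces. *Sci. China Math.* 54:1259–1268.
12. F. Mignot (1976). Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22:130–185.
13. T.-S. Pham and C. H. Nguyen. Complementary problems with polynomial data. arXiv:1908.00332.
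14. J. F. Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10:1228–1248.
15. J. Sun and J.-S. Chen (2010). Two classes of merit functions for infinite-dimensional second order complimentary problems. *Numer. Funct. Anal. Optim.* 31:387–413.
16. J. J. Ye and J. Zhou. Verifiable sufficient conditions for the error bound property of second-order cone complementarity problems. arXiv:1706.04723.
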